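# Estimating small frequency moments by linear sketches with one or two counters per update

Claude

*Autonomous unpublished manuscript*

**Introduction.** A data stream over the domain $[n]$ is a sequence of updates $(i,v)$, each of which adds a positive or negative amount $v$ to the frequency $f_i$ of item $i$. Its $p$th moment is $F_p=\sum_i|f_i|^p$. A *linear sketch* maintains $S$ counters $Af$, where $A$ is a random $S\times n$ matrix. An update to item $i$ changes the counters in which column $i$ of $A$ is non-zero.

For a $(1\pm\epsilon)$-approximation of $F_2$, a hash table with $O(\epsilon^{-2})$ counters is enough, and each update changes one counter [2, 17]. For $F_1$, the algorithm of Ganguly and Kar [5] keeps two kinds of tables, one read for the heavy items and the other for the light items. The class of an item is known only when the stream ends, so every update is written to both. We ask whether this duplication is necessary, and how many counters it costs to do without it.

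**Previous Work.** For $0<p<2$, the stable sketches of Indyk [8] and Li [14] use $O(\epsilon^{-2})$ counters, and every update changes all of them. Kane, Nelson and Woodruff [12] determined the space complexity in bits. Fast updates for $F_1$ by separating heavy and light items are due to Nelson and Woodruff [16] and to [5]. Kane, Nelson, Porat and Woodruff [11] combined optimal space with update time $O(\log^2\epsilon^{-1}\log\log\epsilon^{-1})$ for all $0<p<2$. Kacham et al. [10] improved the time to $O(\log n)$ for polynomially small $\epsilon$. In all these algorithms, the number of counters changed by an update grows with $1/\epsilon$ or $n$.

The lower bounds on column sparsity in [15] concern embeddings, where the estimator is a prescribed norm. The update-time bounds in [13] require a small failure probability. We know of no earlier trade-off between counters and column sparsity for this problem with arbitrary estimators and constant failure probability.

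The work closest to our algorithm is that of Wang [18], who estimates $\sum_i(1-\cos tf_i)$ from $O(\epsilon^{-2}\log n)$ subsampled counters and integrates over $t$. We use the same integral. Taking the logarithm of an average of cosines goes back to [12]; see also [6]. Geometric levels and random rescaling of items are used as in [9, 1]. In the lower bound, perturbing a density at high Fourier frequencies is a device from the study of deconvolution [4].

**This work.** Fix $0<p<2$. All constants may depend on $p$, and $\epsilon$ is at most a sufficiently small constant $\epsilon_0(p)$.

An *$\epsilon$-sketch* is a random real matrix $A$ together with an estimator that, for every $f\in\mathbb R^n$, returns a value in $(1\pm\epsilon)F_p$ with probability at least $2/3$. The estimator may be any measurable function of $Af$ and of all the random choices. An item is *shared* if its column has at least two non-zero entries. The sketch has *overlap* $\gamma$ if the expected number of shared items is at most $\gamma n$.

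We show that for $n\ge\epsilon^{-2}$ and $0\le\gamma\le1$, the least number of counters in an $\epsilon$-sketch with overlap $\gamma$ is
$$\Theta(\epsilon^{-2}\log 2K),\qquad\text{where } K=\min\{1/\epsilon,\ 1/\gamma,\ \epsilon^2n\}.$$
The upper bound never changes more than two counters per update. The lower bound allows a shared item to change any number of them. We also show that the cost of using one counter becomes polynomial if the counter must be chosen by a uniform hash function. For $n\ge\epsilon^{-3}$ the results are as follows.

| Counters changed by an update | Number of counters needed |
|---|---|
| two, or any larger number | $\Theta(\epsilon^{-2})$ |
| one | $\Theta(\epsilon^{-2}\log\epsilon^{-1})$ |
| one, chosen by uniform hashing | $\Omega(\epsilon^{-3}/\log\epsilon^{-1})$ and $O(\epsilon^{-3})$ |

Thus a sketch with $O(\epsilon^{-2})$ counters must duplicate a constant fraction of the items, in contrast to the case $p=2$. We do not close the logarithmic gap in the last row.

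These results count counters. The algorithm uses fully random hash functions, and we make no claim about seed length or query time. The lower bounds are for real frequencies. We extend the one in the middle row to integer frequencies bounded by $M$, provided that the entries of $A$ are integers bounded by $M/\mathrm{poly}(1/\epsilon)$.

**Algorithm.** *Notation.* Write $F=F_p(f)$. For $x\in\mathbb R^n$, let $\psi_x(t)=\sum_i(1-\cos tx_i)$. Put $1/\kappa=\int_0^\infty(1-\cos t)\,t^{-1-p}dt$, which is finite. A change of variable gives
$$|u|^p=\kappa\int_0^\infty\frac{1-\cos tu}{t^{1+p}}\,dt,\qquad\text{and so}\qquad F=\kappa\int_0^\infty\frac{\psi_f(t)}{t^{1+p}}\,dt. \tag{1}$$
Heavy items contribute mainly at small $t$ and light items at large $t$. We split the integral at a threshold $\tau$ and never classify the items themselves.

Let $C=\lceil c_0\epsilon^{-2}\rceil$ for a large constant $c_0\ge800$, and let $\beta=1+1/(1-2^{1-2/p})$. Each item independently receives a uniform bucket $h(i)\in[C]$, a uniform sign $\xi_i$, and a level $\ell(i)$ with $\Pr[\ell(i)=j]=2^{-j-1}$ for $j\ge0$. Put $z_i=2^{\ell(i)/p}f_i$. The heavy table and the light table are
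$$T[b]=\sum_{h(i)=b}\xi_if_i,\qquad U[b]=\sum_{h(i)=b}\xi_iz_i,\qquad b\in[C].$$
For a table $Y$, define
$$\hat\psi_Y(t)=-C\ln\max\Big\{e^{-2},\ \frac1C\sum_b\cos(tY[b])\Big\}.$$

The estimator first computes $R=(\sum_bU[b]^2)^{p/2}$ and returns $0$ if $R=0$. Otherwise it chooses $\tau>0$ so that $\tau^p$ is the largest integer power of $2$ not exceeding $C/(8000\beta R)$. It returns $\hat F^H+\hat F^L$, where
$$\hat F^H=\kappa\int_0^\tau\frac{\hat\psi_T(t)}{t^{1+p}}\,dt,\qquad \hat F^L=2\kappa\int_\tau^{2^{1/p}\tau}\frac{\hat\psi_U(t)}{t^{1+p}}\,dt.$$

Storing $T$ and $U$ directly makes every item shared. To reduce the overlap, fix $J\ge0$ and call an item *deep* if $\ell(i)\ge J$, which has probability $2^{-J}$. Every other item is written to exactly one of the counters
$$V[j,b]=\sum_{h(i)=b,\ \ell(i)=j}\xi_if_i,\qquad 0\le j<J,\quad b\in[C].$$
These items contribute $\sum_jV[j,b]$ to $T[b]$ and $\sum_j2^{j/p}V[j,b]$ to $U[b]$. There are three layouts for the deep items, one for each term in the definition of $K$.

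(a) Take $J=\lceil\log_2(1/\gamma)\rceil$. Store the contributions of the deep items to $T$ and $U$ in $2C$ further counters. The overlap is at most $\gamma$.

(b) Take $J=\lceil\log_2\sqrt C\rceil$. Store only their contribution to $U$, and leave them out of $T$. No item is shared.

(c) Take $J=\lceil\log_2(\epsilon^2n)\rceil$. Give each of the first $C$ deep items its own counter, and ignore the rest. No item is shared. The expected number of deep items is at most $C/100$, so $T$ and $U$ can be recovered with probability at least $0.99$.

Each layout uses at most $(J+2)C$ counters. The best of them therefore uses $O(\epsilon^{-2}\log2K)$.

**Analysis.** We first show that a single table estimates $\psi_x(t)$ with small *relative* error, however small $\psi_x(t)$ is. This lets us integrate the error without losing a logarithmic factor.

**Lemma 1.** *Fix $x\in\mathbb R^n$ and let $Y[b]=\sum_{h(i)=b}\xi_ix_i$. If $\psi_x(t)\le C$, then $\mathsf E|\hat\psi_Y(t)-\psi_x(t)|\le22\,\psi_x(t)/\sqrt C$.*

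*Proof.* Put $d_i=1-\cos tx_i\in[0,2]$, $\psi=\sum_id_i$, $\lambda=\psi/C$ and $Q=\sum_id_i^2\le2\psi$. By independence of the items,
$$\mu:=\mathsf E\cos tY[1]=\prod_i\Big(1-\frac{d_i}C\Big),\qquad \chi:=\mathsf E\big[\cos tY[1]\cos tY[2]\big]=\prod_i\Big(1-\frac{2d_i}C\Big)\ge1-2\lambda.$$
We have $1-\cos2tx_i=4d_i-2d_i^2$, and $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Hence
$$\mathsf E\cos^2tY[1]=\frac12+\frac12\prod_i\Big(1-\frac{4d_i-2d_i^2}{C}\Big)\le1-2\lambda+\frac QC+4\lambda^2.$$
Expand $\mu^2=\prod_i\big((1-2d_i/C)+d_i^2/C^2\big)$ and keep the terms with at most one factor $d_i^2/C^2$. This gives $\mu^2\ge\chi+(1-2\lambda)Q/C^2$. Therefore
$$\mathsf{Var}\Big[\sum_b\cos tY[b]\Big]=C\big(\mathsf E\cos^2tY[1]-\chi\big)+C^2(\chi-\mu^2)\le4C\lambda^2+2\lambda Q\le\frac{8\psi^2}C.$$
Also $\psi\le-C\ln\mu\le\psi+Q/C$, so $\mu\ge e^{-2}$. The function $y\mapsto\ln\max\{e^{-2},y\}$ is $e^2$-Lipschitz. The expected error is thus at most $e^2\sqrt8\,\psi/\sqrt C+2\psi/C$. □

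**Lemma 2.** *In each layout, $|\hat F^H+\hat F^L-F|\le\epsilon F$ with probability at least $9/10$.*

*Proof.* The claim is clear for $f=0$, so let $F>0$. Summing two geometric series shows that $\sum_{j\ge0}2^{-j-1}\min\{1,(2^jv)^{2/p}\}\le\beta v$ for $v\ge0$. Hence
$$\mathsf E\sum_i\min\{1,t^2z_i^2\}\le\beta t^pF\qquad(t>0). \tag{2}$$

*The threshold.* Taking $t^p=1/(100\beta F)$ in (2) gives $\Pr[\|z\|_2^p\ge100\beta F]\le0.01$. The distribution of the levels gives $\Pr[|z_i|^p<s]\le\exp(-|f_i|^p/(2s))$, and so $\Pr[\|z\|_2^p<F/10]\le e^{-5}$. Given $z$, the sum $\sum_bU[b]^2$ has mean $\|z\|_2^2$ and variance at most $2\|z\|_2^4/C$. By Chebyshev's inequality, $F/20\le R\le200\beta F$ with probability at least $0.97$. In that case $\tau$ is *admissible*, meaning that $\tau^p$ is a power of $2$ and
$$\frac{C}{4\cdot10^6\beta^2}\le\tau^pF\le\frac C{400\beta}.$$
There are $O(1)$ admissible values.

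Put $t_0^p=C/(200\beta F)$, so that $2^{1/p}\tau\le t_0$ for admissible $\tau$. Let LowLoad be the event $2\sum_i\min\{1,t_0^2z_i^2\}\le C$. It depends only on the levels and has probability at least $0.99$ by (2). It implies $\psi_z(t)\le C$ for all $0\le t\le t_0$. For such $t$ we also have $\psi_f(t)\le2t^pF\le C$.

Fix an admissible $\tau$. Let $F^H$ and $F^L$ be the parts of the second integral in (1) over $(0,\tau)$ and $(\tau,\infty)$.

*The light estimator.* Let $G=\sum_iG_i$, where
$$G_i=2\kappa\int_\tau^{2^{1/p}\tau}(1-\cos tz_i)\,t^{-1-p}dt.$$
Substituting $s=2^{j/p}t$ when $\ell(i)=j$ gives
$$\mathsf E\,G=\kappa\sum_{j\ge0}\int_{2^{j/p}\tau}^{2^{(j+1)/p}\tau}\frac{\psi_f(s)}{s^{1+p}}\,ds=F^L.$$
The $G_i$ are independent and satisfy $0\le G_i\le4\kappa/(p\tau^p)=O(F/C)$. Hence $\mathsf{Var}[G]=O(F^2/C)$. For levels satisfying LowLoad, integrating Lemma 1 gives $\mathsf E_{h,\xi}|\hat F^L-G|\le22G/\sqrt C$.

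*The heavy estimator.* Let $x$ be the vector stored in $T$. It equals $f$, except that its deep coordinates are zero in layout (b). Thus $\psi_f=\psi_x+\psi_{f-x}$. Lemma 1 and (1) give
$$\mathsf E_{h,\xi}|\hat F^H-F^H|\le22F/\sqrt C+F_p(f-x).$$
The last term is non-zero only in layout (b), where its expectation is $2^{-J}F\le F/\sqrt C$.

It follows that $\mathsf E\big[\mathbf 1_{\text{LowLoad}}\,|\hat F^H+\hat F^L-F|\big]=O(F/\sqrt C)$ for each fixed admissible $\tau$. Apply Markov's inequality and a union bound over these values. For large $c_0$, the probability that LowLoad holds and some admissible $\tau$ gives error above $\epsilon F$ is at most $0.01$. The total failure probability, including that of layout (c), is at most $0.06$. □

**Lower bound.** The argument has two steps. Heavy items force almost all unshared items in a counter to have nearly equal weights. A counter with nearly equal weights is then informative for only one density of input, while there are about $\log K$ densities to cover. We assume $n\ge\epsilon^{-2}$ throughout.

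Fix a matrix $A$. An item is *unused* if its column is zero. It is *private* if its column has exactly one non-zero entry, which we call its weight $a_i$. Among the private items of each counter $b$, choose a maximal family of disjoint *pairs* $(i,j)$ with $|a_j|\ge2|a_i|$. The remaining private items of $b$ form its *core*, of size $s_b$. By maximality, the absolute weights in a core differ by factors less than $2$.

Let $X$ be the number of pairs plus the number of unused items. Let $N$ be the number of items outside the cores. Then $N$ is at most $2X$ plus the number of shared items.

We use the Littlewood–Offord inequality of Erdős.

**Theorem 3 ([3]).** *If at least $r\ge1$ of the reals $d_k$ satisfy $|d_k|\ge\delta>0$, then the sum $\sum_k\pm d_k$, with independent uniform signs, lies in any given open interval of length $2\delta$ with probability at most $r^{-1/2}$.*

Put $\alpha=p/2$ and $B=(\epsilon n)^{1/\alpha}$. Since $\epsilon n\ge1/\epsilon_0$, we may assume that $B$ is large. Under the distribution $\mathcal D$, the frequencies are independent with density $\varphi(u)$ proportional to $(1+|u|)^{-1-\alpha}$ on $[-B,B]$. The normalizing constant is $\Theta(1)$.

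**Lemma 4.** *There is a constant $c_1$ such that, for every fixed $A$ with $X\ge c_1\epsilon n$, every estimator is $(1\pm\epsilon)$-accurate on $f\sim\mathcal D$ with probability at most $1/10$.*

*Proof.* We may assume that the estimator is deterministic. For each pair, reveal $y=f_i+wf_j$, where $w=a_j/a_i$. Reveal also the frequency of every item that is neither paired nor unused. These data determine $Af$.

Let $f'$ be a conditionally independent copy of $f$ given the data, and put $F'=F_p(f')$. Suppose that the estimator succeeds with probability $\sigma$. By Jensen's inequality, its output is correct for both $f$ and $f'$ with probability at least $\sigma^2$. Hence
$$\sigma^2\le\Pr\big[\,|F-F'|\le\epsilon(F+F')\,\big]. \tag{3}$$
Write $F-F'=\sum_{k=1}^XD_k$, with one term for each pair and each unused item. These terms are independent and symmetric. We claim that
$$\Pr[D_k\ge cB^p]=\Omega(B^{-\alpha}) \tag{4}$$
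for a constant $c>0$, uniformly in the weights. For an unused item, this follows from the event that $f_i\ge B/2$ and $|f_i'|\le1$.

For a pair, we may take $w\ge2$, since $\varphi$ is symmetric. The event that $f_i\ge B/2$ and $|f_j|\le1$ has probability $\Omega(B^{-\alpha})$. Fix such values and put $\omega=(1+|y|/w)^{-1-\alpha}$. The conditional density of $f_i'$ is proportional to
$$\Phi(u)=\varphi(u)\,\varphi\big((y-u)/w\big).$$
For $|u|\le1$ we have $|y-u|/w\le(B+3)/2\le B$, so $\int_{-1}^1\Phi=\Omega(\omega)$.

We next check that $\int_{\mathbb R}\Phi=O(\omega)$. If $|y|\le w$, this holds because $\omega=\Omega(1)$ and $\varphi$ is bounded. Suppose that $|y|>w$. On $|u|\le|y|/2$, the second factor of $\Phi$ is $O(\omega)$. On $|u|>|y|/2$, the first factor is $O(|y|^{-1-\alpha})$ and the second has integral at most $w$. This part contributes $O(w|y|^{-1-\alpha})=O(\omega)$.

Thus $|f_i'|\le1$ with conditional probability $\Omega(1)$. In that case $|f_j'|=|f_j+(f_i-f_i')/w|\le(f_i+3)/2\le3f_i/4$, and
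$$D_k\ge\big(1-(3/4)^p\big)f_i^p-1=\Omega(B^p).$$
This proves (4).

Since $B^\alpha=\epsilon n$, Chebyshev's inequality shows that $\Omega(c_1)$ of the terms have $|D_k|\ge cB^p$, except with probability $O(1/c_1)$. Moreover, $\mathsf E|f_i|^p=O(B^\alpha)$, so $\mathsf E[\epsilon(F+F')]=O(B^p)$. Hence $\epsilon(F+F')\le c'B^p$ except with probability $1/200$, where $c'$ does not depend on $c_1$.

Condition on all the $|D_k|$, and apply Theorem 3 to $O(1)$ intervals covering $[-c'B^p,c'B^p]$. By (3), $\sigma^2\le1/200+O(c_1^{-1/2})$. This is at most $1/100$ for large $c_1$. □

For the second step, let $\nu$ be the probability density proportional to $(\sin(u/6)/u)^6$, and put $g(u)=\nu(u)\cos4u$. The Fourier transform $\hat\nu$ is a positive multiple of the sixfold convolution of the indicator of $[-1/6,1/6]$. It is non-negative and supported on $[-1,1]$. Hence $\hat g$ is non-negative and supported on $3\le|t|\le5$. In particular $\int g=0$, so
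$$\nu_\theta=\nu+\theta g$$
is a probability density for $0\le\theta\le1/2$. Under the distribution $\mathcal D_{\rho,\theta}$, each frequency is independently drawn from $\nu_\theta$ with probability $\rho$ and is zero otherwise. Define
$$I(A,\rho)=\rho N+\sum_b\rho s_b\,e^{-\rho s_b/2}.$$

**Lemma 5.** *For fixed $A$, the Kullback–Leibler divergence of the law of $Af$ under $\mathcal D_{\rho,\theta}$ from its law under $\mathcal D_{\rho,0}$ is at most $2\theta^2I(A,\rho)$.*

*Proof.* Reveal the support of $f$, the weighted sum of each core, and every frequency outside the cores. These data determine $Af$. By independence, their divergence is a sum over the cores and the remaining items.

Suppose that a core has $k\ge1$ items in the support. For each of them, put $\nu_{(i)}(y)=\nu(y/a_i)/|a_i|$ and $g_{(i)}(y)=g(y/a_i)/|a_i|$. The density of the weighted sum is the convolution of the $k$ functions $\nu_{(i)}+\theta g_{(i)}$.

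The transform of $\nu_{(i)}$ is supported on $|t|\le1/|a_i|$, and that of $g_{(j)}$ on $|t|\ge3/|a_j|$. These sets are disjoint, because $|a_j|<2|a_i|$. Hence $\nu_{(i)}*g_{(j)}=0$, and all mixed terms of the convolution vanish. The density is exactly
$$P+\theta^k\Gamma,$$
where $P$ is the convolution of the $\nu_{(i)}$ and $\Gamma$ is that of the $g_{(i)}$. Since $|g|\le\nu$, we have $|\Gamma|\le P$. The divergence from $P$ is therefore at most the $\chi^2$-divergence $\theta^{2k}\int\Gamma^2/P\le\theta^{2k}$.

For a core of size $s$, averaging over the support gives at most
$$(1-\rho+\rho\theta^2)^s-(1-\rho)^s\le\theta^2\rho s\,(1-\rho/2)^{s-1}\le2\theta^2\rho s\,e^{-\rho s/2}.$$
The same calculation with $s=1$ bounds the contribution of an item outside the cores by $\rho\theta^2$. □

The next lemma applies to every $\epsilon$-sketch. Its slightly weaker hypothesis will be needed for integer streams.

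**Lemma 6.** *Consider a random matrix with overlap $\gamma$. Suppose that some estimator is $(1\pm\epsilon)$-accurate with probability at least $0.65$ under $\mathcal D$, and under each $\mathcal D_{\rho,\theta}$ with $\rho n\ge\epsilon^{-2}$. Let* Good *be the event $N\le(2c_1\epsilon+100\gamma)n$. There is a constant $c_2>0$ such that*
$$\mathsf E\big[\mathbf 1_{\text{Good}}\,I(A,\rho)\big]\ge c_2\epsilon^{-2}\qquad\text{whenever }\epsilon^{-2}/n\le\rho\le1.$$

*Proof.* By Lemma 4, $\Pr[X\ge c_1\epsilon n]\le0.35/0.9$. More than $100\gamma n$ items are shared with probability at most $0.01$. Thus Good fails with probability at most $0.4$.

Let $m_\theta=\int|u|^p\nu_\theta(u)\,du$. By (1), Fubini's theorem and $\int g=0$,
$$m_\theta=m_0-\theta\Delta,\qquad\text{where }\Delta=\kappa\int_3^5\hat g(t)\,t^{-1-p}dt>0.$$
The $2p$th moments of the $\nu_\theta$ are uniformly bounded. Under $\mathcal D_{\rho,\theta}$, the quantity $F$ therefore has mean $\rho nm_\theta$ and variance $O(\rho n)=O((\epsilon\rho n)^2)$. By Chebyshev's inequality, there is a constant $c$ such that the output lies in the interval $\rho n(m_\theta\pm c\epsilon)$ with probability at least $0.64$.

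Take $\theta_j=3jc\epsilon/\Delta$ for $j=0,\dots,9$. These values are at most $1/2$ for small $\epsilon$, and their ten intervals are disjoint. Let $\delta(A)$ be the largest total variation distance between the law of $Af$ for some $\theta_j$ and its law for $\theta_0$.

Once all random choices of the sketch are fixed, the probability of hitting the correct interval, averaged over $j$, is at most $0.1+\delta(A)$. Hence $\mathsf E\,\delta(A)\ge0.54$, and so $\mathsf E[\mathbf 1_{\text{Good}}\,\delta(A)]\ge0.14$. Pinsker's inequality and Lemma 5 give $\delta(A)^2\le\theta_9^2I(A,\rho)$. By Jensen's inequality, $\mathsf E[\mathbf 1_{\text{Good}}\,I(A,\rho)]\ge(0.14/\theta_9)^2$. □

We now sum over the densities. On Good we have $N=O(n/K)$. Choose a small constant $c_3\le1$ and suppose that
$$\epsilon^{-2}\le\rho n\le c_3K\epsilon^{-2}. \tag{5}$$
Then $\rho\le1$, and $\rho N\le c_2\epsilon^{-2}/4$ on Good. Lemma 6 gives
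$$\mathsf E\Big[\mathbf 1_{\text{Good}}\sum_{b=1}^S\rho s_b\,e^{-\rho s_b/2}\Big]\ge\tfrac34\,c_2\epsilon^{-2}. \tag{6}$$
Add (6) over $\rho=2^k\epsilon^{-2}/n$ for the integers $0\le k\le\log_2(c_3K)$. The sum $\sum_{k\ge0}2^kx\,e^{-2^kx/2}$ is bounded by an absolute constant for all $x\ge0$. Each counter therefore contributes $O(1)$ in total. It follows that $S=\Omega(\epsilon^{-2}\log2K)$ once $K$ exceeds a constant.

For bounded $K$, the standard bound $S=\Omega(\epsilon^{-2})$ suffices. To recall its proof, draw $f$ from $\mathcal N(0,\sigma^2\mathrm{Id}_n)$ with $\sigma=1$ or $\sigma=1+c\epsilon$, for a large constant $c$. With probability $0.99$, $F$ is within a factor $1\pm O(\epsilon)$ of its mean. An $\epsilon$-sketch thus distinguishes the two cases with constant advantage. For every $A$, however, the two laws of $Af$ have divergence $O(S\epsilon^2)$.

Together with Lemma 2, these bounds give the main result.

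**Theorem 7.** *Let $0<p<2$, $0<\epsilon\le\epsilon_0(p)$, $n\ge\epsilon^{-2}$ and $0\le\gamma\le1$. The least number of counters in an $\epsilon$-sketch for $F_p$ on $\mathbb R^n$ with overlap $\gamma$ is*
$$\Theta\big(\epsilon^{-2}\log(2\min\{1/\epsilon,\ 1/\gamma,\ \epsilon^2n\})\big),$$
*where $1/0=\infty$. The bound is attained with at most two non-zero entries per column, and with at most one if $\gamma=0$.* □

**Uniform hashing.** Call a sketch a *uniform table* if column $i$ is zero outside row $h(i)$, where the $h(i)$ are independent and uniform in $[S]$. The weights may depend in any way on $h$ and on further random choices.

Layout (b) can be simulated by a uniform table with buckets $(r,b)\in[2^J]\times[C]$. Assign $2^{J-j-1}$ values of $r$ to each level $j<J$, and give the items hashed there the weight $\xi_i$. Assign the remaining value of $r$ to the deep items. They receive the weight $\xi_i2^{\ell(i)/p}$, with $\ell(i)$ drawn conditionally on $\ell(i)\ge J$. The counters of layout (b) are sums of these buckets, and $2^JC=O(\epsilon^{-3})$.

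For the lower bound, let $n\ge\epsilon^{-3}$, so that $K=1/\epsilon$. Take $\rho n=c_3\epsilon^{-3}$, which satisfies (5). Let $n_b$ be the number of items hashed to $b$. If $s_b<n_b/2$, then $s_b$ is less than the number of items of $b$ outside its core. On Good, such buckets contribute at most $\rho N\le c_2\epsilon^{-2}/4$ to the sum in (6). Every other bucket contributes at most $\rho n_be^{-\rho n_b/4}$. Therefore
$$\frac{c_2}{2\epsilon^2}\le\mathsf E\sum_b\rho n_b\,e^{-\rho n_b/4}\le\rho n\Big(1-\frac{1-e^{-\rho/4}}S\Big)^{n-1}\le\rho n\,e^{-\rho n/(10S)}.$$
Taking logarithms gives $\rho n/S=O(\log\epsilon^{-1})$.

**Theorem 8.** *Let $0<p<2$, $0<\epsilon\le\epsilon_0(p)$ and $n\ge\epsilon^{-3}$. A uniform table that is an $\epsilon$-sketch for $F_p$ on $\mathbb R^n$ has $\Omega(\epsilon^{-3}/\log\epsilon^{-1})$ counters, and $O(\epsilon^{-3})$ counters suffice.* □

By comparison, $T$ and $U$ form a uniformly hashed table with two counters per bucket and only $O(\epsilon^{-2})$ buckets.

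**Integer streams.** For integer frequencies bounded by $M$, some restriction on the weights is necessary. When $p=1$, the weights $\xi_i(1+4nM\,2^{\ell(i)})$ pack $T[b]$ and $U[b]$ into one longer counter. We show that the lower bound survives when the weights are somewhat smaller than $M$. A transfer from real to integer inputs for Gaussian distributions is given in [7]. With one entry per column, a direct argument is available.

Let $A$ have at most one non-zero entry per column, each an integer of absolute value at most $W$. Suppose that its estimator is $(1\pm\epsilon)$-accurate with probability $2/3$ on every integer vector bounded by $M$. Given at least $\epsilon^{-3}$ items, keep only the first $n=\lceil\epsilon^{-3}\rceil$. Put $L=2000nW$ and $q=(L+1)n^{c'}$ for a large constant $c'$. Let $Z$ be uniform on $\{-L,\dots,L\}^n$, and let $\lfloor\cdot\rceil$ denote coordinatewise rounding.

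We build an estimator for real $f$. Given $Af$, it finds the solution $f^*$ of $Af^*=Af$ of least Euclidean norm. It runs the integer estimator on $A(\lfloor qf^*\rceil+Z)$ and divides the answer by $q^p$.

Put $d=A(\lfloor qf^*\rceil-\lfloor qf\rceil)$, and consider a row $b$ with non-zero entries $a_1,\dots,a_s$. Then $|d_b|\le sW$, and $d_b=\sum_ia_iv_i$ for some integers $v_i$. Reduce $v_2,\dots,v_s$ modulo $|a_1|$ and adjust $v_1$. This gives $|v_i|\le W$ for $i\ge2$ and $|v_1|\le2sW$. The rows have disjoint supports, so $d=Av$ for an integer vector $v$ with $\|v\|_1\le3nW$.

The laws of $Z$ and $Z+v$ are within total variation distance $3nW/(2L+1)<0.001$. Up to this error, the integer estimator therefore receives $Ax$, where $x=\lfloor qf\rceil+Z$ is independent of $A$.

Suppose that $1\le\|f\|_\infty\le n^{2/p}$. Then $\|x\|_\infty\le W\epsilon^{-c}$ for a constant $c$, and $\|x/q-f\|_\infty\le n^{-c'}$. For large $c'$, it follows that $F_p(x/q)\in(1\pm\epsilon)F$. This uses the triangle inequality for $F_p$ if $p\le1$, and for $F_p^{1/p}$ if $p>1$. When $M\ge W\epsilon^{-c}$, the new estimator is thus $(1\pm3\epsilon)$-accurate on $f$ with probability at least $2/3-0.001$.

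Consider the distributions in Lemma 6, with $3\epsilon$ in place of $\epsilon$. Under each of them, $\|f\|_\infty<1$ has probability $e^{-\Omega(\epsilon^{-2})}$, and $\|f\|_\infty>n^{2/p}$ has probability $O(n^{-4})$. The overall success probability exceeds $0.65$, so Lemma 6 applies with $\gamma=0$. Summing (6) as before gives the last result.

**Theorem 9.** *For each $0<p<2$ there is a constant $c$ with the following property. Let $0<\epsilon\le\epsilon_0(p)$, $n\ge\epsilon^{-3}$ and $M\ge W\epsilon^{-c}$, where $W$ is a positive integer. Suppose that a linear sketch has integer entries in $[-W,W]$ and at most one non-zero entry per column. If it estimates $F_p$ within a factor $1\pm\epsilon$ with probability at least $2/3$ for every $f\in\{-M,\dots,M\}^n$, then it has $\Omega(\epsilon^{-2}\log\epsilon^{-1})$ counters.* □
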